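\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\stab}{\textup{stab}}
\newcommand{\avg}{\textup{avg}}
\newcommand{\T}{\intercal}
\allowdisplaybreaks

\title{Sharp Policy Gradient Bounds in Multitask LQR\\ under Arbitrary Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well policy gradient serves each individual task in multitask linear quadratic regulation (LQR). Existing bounds on the task-specific optimality gaps assume low task heterogeneity and grow quadratically with the heterogeneity $h$ of the cost gradients. We remove the assumption and show that the true growth is sublinear. From any common stabilizing controller, policy gradient with a small enough step size reaches gaps of order at most $\min\{h^2,h^{d_x/(d_x+1)}\}$, where $d_x$ is the state dimension. The proof rests on a new lower bound for the LQR gradient near the stability boundary. We also obtain bounds that involve no heterogeneity measure. For scalar and second-order single-input systems, and for mixtures of generic tasks in any dimension, the worst of $N$ tasks has gap $O(N^{d_x/(d_x+1)})$. An explicit family of tasks shows that both exponents, and our constant in front of $h^2$, are optimal in every dimension.
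\end{abstract}

\section{Introduction}
In multitask reinforcement learning, one policy has to serve several tasks whose dynamics and objectives differ. With $N$ tasks, the policy parameter $K$ is usually trained by gradient descent on:
\begin{equation}\label{eq:avg}
J_\avg(K):=\frac1N\sum_{i=1}^N J^{(i)}(K).
\end{equation}
A small average may hide a large cost on one task, so guarantees are needed for each task separately.

For linear quadratic regulation (LQR), Stamouli, Toso, Tsiamis, Pappas, and Anderson \cite{stamouli} bound the asymptotic optimality gap of task $i$ by $3b_i^2/\gamma_i$. Here, $b_i$ is a bisimulation-based bound on the discrepancy between cost gradients, which is assumed to be small, and $\gamma_i$ is a gradient dominance constant. In this paper, we keep their setting and their algorithm, and allow the tasks to be arbitrarily different. We make four contributions:
\begin{itemize}
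\item We prove that, on bounded sets of controllers, the norm of the LQR gradient is at least a constant times the optimality gap raised to the power $1+1/d_x$ (Theorem~\ref{thm:growth}).
\item We bound the task-specific gaps of the multitask optimum and of the policy gradient limit by $\min\{h_i^2/\gamma_i,\,C_ih_i^{d_x/(d_x+1)}\}$, where $h_i\le b_i$ is the exact gradient heterogeneity. No condition on $h_i$ is required. We also give a lower bound for every instance and a bound at every iteration (Theorems~\ref{thm:opt} and~\ref{thm:pg}).
\item For two classes of tasks, we bound the worst gap by $O(N^{d_x/(d_x+1)})$, without evaluating any measure at the learned controller (Theorem~\ref{thm:apriori}).
\item We show that the constant $1/\gamma_i$ and the exponent $d_x/(d_x+1)$ cannot be improved, for any state and input dimensions (Theorem~\ref{thm:tight}).
\end{itemize}
All proofs are in Appendix~\ref{app}. We first review the closest literature.

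\medskip\noindent\textbf{Multitask Policy Gradient.}
Task-specific bounds in terms of parameter deviations were derived for federated, meta-learned, and asynchronous LQR in \cite{wang,meta,async}, and closed-loop measures were introduced in \cite{stamouli}. The follow-up \cite{lqg} treats partially observed tasks, with a different bisimulation function and a sharper gradient dominance coefficient. These analyses are quadratic in the gradient discrepancy. When the systems are sufficiently close, policy gradient methods reach the global minimum of \eqref{eq:avg} \cite{fujinami,lee}. We assume no such closeness, and we do not claim global optimality. Stability of the iterates follows from descent on the average cost, an argument used in \cite[Lemma III.2]{fujinami} and, for policy iteration, in \cite{pasdar}. Our contribution concerns the performance of each task at the resulting stationary points.

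\medskip\noindent\textbf{Gradient Dominance in LQR.}
The optimality gap of a single task is at most a constant times its squared gradient norm \cite{fazel,bu}. Variants of this inequality are discussed in \cite{sontag}, and the gradient flow near the stability boundary under weak excitation is studied in \cite{liu}. To our knowledge, the exponent $1+1/d_x$ has not appeared before.

\medskip\noindent\textbf{Notation.}
We write $\norm{\cdot}$, $\norm{\cdot}_F$, and $\norm{\cdot}_*$ for the spectral, Frobenius, and nuclear norms, and $\inner{\cdot}{\cdot}$ for the Frobenius inner product. A square matrix is stable if its eigenvalues lie in the open unit disk, and $\adj(\cdot)$ is its adjugate. We set $x_+=\max\{x,0\}$. The relation $x\asymp y$ means that $x/y$ lies between two positive constants independent of $N$.

\section{Problem Formulation}
We are given $N\ge2$ systems $x_{t+1}^{(i)}=A^{(i)}x_t^{(i)}+B^{(i)}u_t^{(i)}$, with states in $\mathbb{R}^{d_x}$ and inputs in $\mathbb{R}^{d_u}$. We abbreviate $d=d_x$. The initial state of system $i$ has mean zero and covariance $\Sigma_0^{(i)}\succ0$, and its cost matrices are $Q^{(i)}\succeq0$ and $R^{(i)}\succ0$. Let $\calK_\stab^{(i)}$ be the set of $K$ for which $A_K^{(i)}=A^{(i)}-B^{(i)}K$ is stable, and let $\calK_\stab=\cap_i\calK_\stab^{(i)}$. For $K\in\calK_\stab^{(i)}$, define:
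\begin{gather*}
P_K^{(i)}=Q^{(i)}+K^\T R^{(i)}K+A_K^{(i)\T}P_K^{(i)}A_K^{(i)},\qquad
\Sigma_K^{(i)}=\Sigma_0^{(i)}+A_K^{(i)}\Sigma_K^{(i)}A_K^{(i)\T},\\
E_K^{(i)}=2\big(R^{(i)}K-B^{(i)\T}P_K^{(i)}A_K^{(i)}\big).
\end{gather*}
The policy $u_t=-Kx_t$ has infinite-horizon cost $J^{(i)}(K)=\Tr(P_K^{(i)}\Sigma_0^{(i)})$, and $\nabla J^{(i)}(K)=E_K^{(i)}\Sigma_K^{(i)}$ \cite[Lemma 1]{fazel}. As in \cite{stamouli}, each $J^{(i)}$ has a minimizer $K_\star^{(i)}\in\calK_\stab^{(i)}$, and a controller $K_0\in\calK_\stab$ is available. Policy gradient with step size $\alpha>0$ is the iteration:
\begin{equation}\label{eq:pg}
K_{n+1}=K_n-\alpha\nabla J_\avg(K_n).
\end{equation}

We wish to bound the task-specific optimality gaps:
\[
\Delta_i(K):=J^{(i)}(K)-J^{(i)}(K_\star^{(i)}),
\]
both at a minimizer $K_\star$ of \eqref{eq:avg} and along \eqref{eq:pg}. Heterogeneity is quantified by:
\[
h_i(K):=\norm{\nabla J^{(i)}(K)-\nabla J_\avg(K)}_F\;\le\; g_i(K):=\frac1N\sum_{j\ne i}\norm{\nabla J^{(i)}(K)-\nabla J^{(j)}(K)}_F.
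\]
Both quantities vanish for identical tasks and can be computed from the gradients used in \eqref{eq:pg}. We also use the constants:
\[
\mu_i=\lambda_{\min}(\Sigma_0^{(i)}),\qquad r_i=\lambda_{\min}(R^{(i)}),\qquad s_i=\big\|\Sigma^{(i)}_{K_\star^{(i)}}\big\|,\qquad \gamma_i=4\mu_i^2r_i/s_i,
\]
and the matrices $H_i=R^{(i)}+B^{(i)\T}P^{(i)}_{K_\star^{(i)}}B^{(i)}$.

\subsection{Limitations of Existing Bounds}
The bisimulation-based measure of \cite{stamouli} is $b_i(K)=\frac1N\sum_{j\neq i}b_{ij}(K)$, with:
\begin{equation}\label{eq:b}
b_{ij}(K)=\inf_{M\succ0,\ \lambda\in(0,1)}\frac{\sqrt2\,\Tr\big(M\diag(\Sigma_0^{(i)},\Sigma_0^{(j)})\big)}{\lambda\sqrt{\lambda_{\min}(M)}}
\quad\text{s.t.}\quad M\succeq \bar E^\T\bar E,\ \ \bar A^\T M\bar A\preceq(1-\lambda)M,
\end{equation}
where $\bar E=[E_K^{(i)}\ \ {-E_K^{(j)}}]$ and $\bar A=\diag(A_K^{(i)},A_K^{(j)})$. It is shown there that $g_i\le b_i$. For a small step size, \cite[Theorems 2 and 3]{stamouli} state that:
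\begin{equation}\label{eq:old}
\Delta_i(K_\star)\le\frac{8}{\gamma_i}b_i(K_\star)^2,\qquad
\limsup_{n\to\infty}\Delta_i(K_n)\le\frac{3}{\gamma_i}\limsup_{n\to\infty}b_i(K_n)^2.
\end{equation}
The second bound assumes that $b_i(K)^2\le\gamma_i\Delta_i(K_0)/6$, for all $i$ and all $K$ in a set that contains $K_0$. The next observation shows what this requires.

\begin{proposition}\label{prop}
For every $K\in\calK_\stab$, every $i$, and every $D>0$ with $\norm{K-K_\star^{(i)}}_F\le D$:
\[
b_i(K)^2\ge\max\Big\{\frac{\gamma_i}{2}\Delta_i(K),\ \frac{\mu_i}{2s_i^2\norm{H_i}D^4}\Delta_i(K)^3\Big\}.
\]
\end{proposition}

Taking $K=K_0$ in the first term, we see that the assumption above holds only if $K_0$ is already optimal for every task. By the second term, the right-hand sides of \eqref{eq:old} grow at least as the cube of the gap they estimate.

\subsection{Toward Bounds for Arbitrary Heterogeneity}
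Replacing $b_i$ by $h_i$ removes only part of this conservatism. When the tasks conflict, the average cost can drive one system close to instability. There, its gradient is much larger than its cost, and squaring the gradient widens the difference. We therefore need the exact rate at which a large cost forces a large gradient. We determine it in Section~\ref{sec:growth} and apply it in Section~\ref{sec:pg}.

\section{Gradient Growth Near the Stability Boundary}\label{sec:growth}
\subsection{Time-Reversed Closed-Loop Dynamics}
If a stationary process $x_{t+1}=Ax_t+w_t$ has covariance $\Sigma$, the state matrix of its time reversal is $\Sigma A^\T\Sigma^{-1}$ (cf.\ \cite{verghese}). Near the stability boundary, $\Sigma$ can be arbitrarily ill-conditioned. Nevertheless, the reversed dynamics remain bounded.

\begin{lemma}\label{lem:reverse}
Let $A\in\mathbb{R}^{d\times d}$ be stable, $\Sigma_0\succ0$, and $\Sigma=\Sigma_0+A\Sigma A^\T$. Let $a\ge\max\{1,\norm A\}$ and $\kappa=\norm{\Sigma_0}/\lambda_{\min}(\Sigma_0)$. Then:
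\[
\norm{\Sigma^{-1}A\Sigma}\le(d+2)\,2^d a^{2d-1}\kappa.
\]
\end{lemma}

\subsection{A Superlinear Gradient Inequality}
\begin{theorem}[Gradient Growth for LQR]\label{thm:growth}
Fix a task $i$ and a radius $D_i>0$. There are constants $c_i,C_i>0$, depending only on this task and $D_i$, with the following property. Define the increasing function:
\begin{equation}\label{eq:Psi}
\Psi_i(h):=\min\Big\{\frac{h^2}{\gamma_i},\ \frac{s_iD_i}{\mu_i}\,h,\ C_i\,h^{d/(d+1)}\Big\}.
\end{equation}
If $K\in\calK_\stab^{(i)}$, $\norm{K-K_\star^{(i)}}_F\le D_i$, and $h=\norm{\nabla J^{(i)}(K)}_F$, then:
\[
c_i\min\{h^2,h^{1/2}\}\le\Delta_i(K)\le\Psi_i(h).
\]
An explicit value of $C_i$ is given in \eqref{eq:C}.
\end{theorem}

The first term of \eqref{eq:Psi} is the usual gradient dominance \cite{fazel,bu}, and the second follows quickly from the same cost difference identity. The third term is the new one. To prove it, we note that a large cost forces a large eigenvalue of $\Sigma_K^{(i)}$. Among the $d$ eigenvalues and their lower bound $\mu_i$, two consecutive ones must then have a ratio of order at least $\Delta_i^{1/d}$. We split the state space at this point and use Lemma~\ref{lem:reverse} to show that the gradient exceeds the cost by the same ratio, up to a constant.

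Dependence on $D_i$ cannot be avoided, since the cost is quadratic in $K$ when $B^{(i)}=0$. As we show next, the multitask problem supplies such a radius automatically.

\section{Policy Gradient Bounds under Arbitrary Heterogeneity}\label{sec:pg}
We work on the sublevel set:
\[
\calK:=\{K\in\calK_\stab: J_\avg(K)\le J_\avg(K_0)\}.
\]

\begin{lemma}\label{lem:set}
The set $\calK$ and the sublevel sets of each $J^{(i)}$ in $\calK_\stab^{(i)}$ are compact. Every $K\in\calK$ satisfies:
\begin{equation}\label{eq:radius}
\norm{K-K_0}_F^2\le\frac{4\sum_j\Delta_j(K_0)}{\sum_j\mu_jr_j}\le4\max_j\frac{\Delta_j(K_0)}{\mu_jr_j}.
\end{equation}
\end{lemma}

In particular, $K_\star$ exists and lies in $\calK$. From now on, $D_i>0$ is any upper bound for $\norm{K-K_\star^{(i)}}_F$ on $\calK$, and $c_i$ and $\Psi_i$ are as in Theorem~\ref{thm:growth}. Inequality \eqref{eq:radius} gives a choice of $D_i$ from the initial data that does not grow with $N$.

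\begin{theorem}[Suboptimality Bounds for Multitask Optimal LQR]\label{thm:opt}
Let $K\in\calK$ be any stationary point of $J_\avg$, for instance $K_\star$. Then, for every $i$:
\begin{equation}\label{eq:two}
c_i\min\{h_i(K)^2,h_i(K)^{1/2}\}\le\Delta_i(K)\le\Psi_i(h_i(K))\le\Psi_i(b_i(K)).
\end{equation}
\end{theorem}

Let $L$ be the maximum of the operator norm of $\nabla^2J_\avg$ on $\calK$. Let $L_i$ be the maximum of the operator norm of $\nabla^2J^{(i)}$ on the smallest sublevel set of $J^{(i)}$ that contains $\calK$. The following is our main result.

\begin{theorem}[Suboptimality Bounds for Multitask Policy Gradient LQR]\label{thm:pg}
Consider any collection of tasks, any $K_0\in\calK_\stab$, and a step size with $\alpha L<2$.
\begin{enumerate}[label=\roman*)]
\item The iterates \eqref{eq:pg} remain in $\calK$ and converge to a stationary point $K_\infty$ of $J_\avg$. Hence, \eqref{eq:two} holds at $K_\infty$, and for every $i$:
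\begin{equation}\label{eq:main}
\lim_{n\to\infty}\Delta_i(K_n)\le\min\Big\{\frac{h_i(K_\infty)^2}{\gamma_i},\ \frac{s_iD_i}{\mu_i}h_i(K_\infty),\ C_i\,h_i(K_\infty)^{d/(d+1)}\Big\},
\end{equation}
where $h_i(K_\infty)\le\liminf_{n\to\infty} b_i(K_n)$.
\item Suppose also that $4\alpha L_i\le1$. For $0\le n_0<n$, let $\bar\Delta=\Psi_i\big(\max_{n_0\le k<n}h_i(K_k)\big)$. Then:
\begin{equation}\label{eq:finite}
\Delta_i(K_n)\le\bar\Delta+\Big(1-\frac{\alpha\gamma_i}{2}\Big)^{n-n_0}\big(\Delta_i(K_{n_0})-\bar\Delta\big)_+.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Result Interpretation]
Relative to \eqref{eq:old}, the heterogeneity assumption is gone, $b_i$ is replaced by the smaller $h_i$, and the constants $8$ and $3$ become $1$. For large heterogeneity, the exponent drops from $2$ to $d/(d+1)$. Since $\Psi_i$ is increasing, any upper bound on the gradient discrepancies can be substituted for $h_i$. The lower bound in \eqref{eq:two} shows that a positive $h_i(K_\infty)$ always has a price, and for $d=1$ it matches the upper bound up to constants. Our value of $C_i$ grows rapidly with $d$, which is why we retain the linear term. The admissible step size depends on the tasks and may decrease with $N$.
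\end{remark}

\begin{remark}[Controller-Dependent Coefficients]\label{rem:coef}
The analysis in \cite{lqg} uses $\lambda_{\min}(\Sigma_K^{(i)})$ in place of $\mu_i$ in $\gamma_i$. The same replacement is valid in Theorem~\ref{thm:growth}, and hence in \eqref{eq:two} and \eqref{eq:main}. It does not give the correct order for large gaps: by \eqref{eq:PL} below, the resulting quadratic term is still at least $\Delta_i(K)^2/(4r_is_iD_i^2)$.
\end{remark}

Like \eqref{eq:old}, the bounds above evaluate heterogeneity at the learned controller. Before training, membership in $\calK$ only gives $\Delta_i\le\sum_j\Delta_j(K_0)=O(N)$. Gradient growth improves this estimate too. Below, a task is identified with its tuple $(A,B,Q,R,\Sigma_0)$.

\begin{theorem}[A Priori Bounds for the Worst Task]\label{thm:apriori}
Consider either of the following settings, with $Q\succ0$ for all tasks.
\begin{enumerate}[label=\alph*)]
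\item We have $d_x=1$ or $(d_x,d_u)=(2,1)$. The $N$ tasks are arbitrary members of a fixed compact set of tasks, all of which are stabilized by $K_0$.
\item The dimensions are arbitrary. The $N$ tasks are copies of $m$ fixed tasks stabilized by $K_0$, with arbitrary positive multiplicities. The tuple $(A^{(1)},\dots,A^{(m)})$ lies outside a Lebesgue null set determined by the other parameters of the $m$ tasks.
\end{enumerate}
There is a constant $C$, depending only on $K_0$ and the fixed set of tasks, such that every stationary point $K\in\calK$ of $J_\avg$, including $K_\star$ and $K_\infty$, satisfies:
\[
\frac1N\sum_{i=1}^N\Delta_i(K)^{1+1/d}\le C,\qquad\text{and so}\qquad \max_i\Delta_i(K)\le(CN)^{d/(d+1)}.
\]
\end{theorem}

Setting a) includes the dimensions of the inverted pendulum studied in \cite{stamouli}, where the rate is $N^{2/3}$. In setting b), our proof does not give an explicit constant.

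\section{Tightness of the Bounds}
We validate the bounds on an analytical example, in which $N-1$ identical tasks pull all closed-loop poles of the remaining system toward $z=1$.

\begin{theorem}[Matching Lower Bounds]\label{thm:tight}
For all $d_x,d_u\ge1$, there are two tasks with identity matrices $Q$, $R$, and $\Sigma_0$, and a common stabilizing controller $K_0$, with the following property. Take one copy of the first task and $N-1$ copies of the second. For all large $N$, every stationary point $K\in\calK$ of $J_\avg$ satisfies:
\[
\Delta_1(K)\asymp N^{d/(d+1)},\qquad h_1(K)=g_1(K)\asymp N,\qquad \Delta_2(K)=\frac{h_2(K)^2}{\gamma_2}=\frac{g_2(K)^2}{\gamma_2}>0.
\]
The lower bound on $\Delta_1(K)$ persists under all sufficiently small perturbations of $(A^{(1)},A^{(2)})$.
\end{theorem}

By \eqref{eq:radius}, the radii $D_i$ in this example can be chosen independently of $N$. Thus, neither the constant $1/\gamma_i$ nor the exponent $d/(d+1)$ can be lowered in \eqref{eq:two} or \eqref{eq:main}, even if $h_i$ is replaced by $g_i$. The example also shows that the exponent in Theorem~\ref{thm:apriori} is optimal in both settings, since a null set cannot contain all of its perturbations. For the first task, \eqref{eq:main} gives the correct order $N^{d/(d+1)}$. The right-hand sides of \eqref{eq:old} are of order at least $\max\{N^2,N^{3d/(d+1)}\}$.

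\section{Future Work}
For arbitrary collections of $N$ distinct tasks in higher dimensions, we have no a priori bound better than $O(N)$. A quantitative version of Theorem~\ref{thm:apriori}b), with explicit dependence on $m$, would be a step toward one. We also do not know whether $C_i$ can be made polynomial in the dimension. Finally, it would be useful to extend Theorem~\ref{thm:growth} to singular covariances, which arise in the partially observed setting of \cite{lqg}.

\appendix
\section{Proofs}\label{app}
\subsection{Preliminaries}\label{app:pre}
We collect standard facts about one task, and drop its index. Let $A_\star$, $P_\star$, and $\Sigma_\star$ be the values of $A_K$, $P_K$, and $\Sigma_K$ at $K_\star^{(i)}$. For a stabilizing $K$, write:
\[
F=K-K_\star^{(i)},\quad X=P_K-P_\star,\quad \Sigma=\Sigma_K,\quad E=E_K,\quad G=E\Sigma,\quad \Delta=\Delta_i(K).
\]
For stabilizing $K$ and $K'=K+Z$, subtracting the Lyapunov equations gives the cost difference identity of \cite{fazel}:
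\begin{equation}\label{eq:diff}
(P_{K'}-P_K)-A_{K'}^\T(P_{K'}-P_K)A_{K'}=\tfrac12(Z^\T E_K+E_K^\T Z)+Z^\T(R+B^\T P_KB)Z.
\end{equation}
The gradient, and therefore $E_K$, vanishes at $K_\star^{(i)}$. Using this in \eqref{eq:diff} and in the definition of $E$:
\begin{equation}\label{eq:X}
X=F^\T HF+A_K^\T XA_K\succeq0,\qquad E=2(HF-B^\T XA_K).
\end{equation}
Since $\Sigma\succeq\Sigma_0\succeq\mu I$, it follows that:
\begin{equation}\label{eq:gap}
\Delta=\Tr(X\Sigma_0)=\Tr(F^\T HF\Sigma)\ge\mu\Tr(F^\T HF)\ge\mu r\norm F_F^2.
\end{equation}
Taking $K'=K_\star^{(i)}$ in \eqref{eq:diff} gives $\Delta\le\Tr(\Sigma_\star(F^\T E-rF^\T F))$. We may either complete the square or drop the last term. Together with $E=G\Sigma^{-1}$, this yields:
\begin{equation}\label{eq:PL}
\Delta\le\frac{s}{4r}\norm E_F^2,\qquad \Delta\le s\norm F_F\norm E_F,\qquad \norm E_F\le\frac{\norm G_F}{\lambda_{\min}(\Sigma)}\le\frac{\norm G_F}{\mu}.
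\end{equation}
Finally, the closed-loop state obeys $x_t=A_\star^tx_0-\sum_{k<t}A_\star^{t-1-k}BFx_k$. Let $\zeta=\sum_{t\ge0}\norm{A_\star^tB}$. Young's convolution inequality gives $(\Tr\Sigma)^{1/2}\le(\Tr\Sigma_\star)^{1/2}+\zeta\Tr(F\Sigma F^\T)^{1/2}$. By \eqref{eq:gap}:
\begin{equation}\label{eq:cov}
\Tr\Sigma\le2\Tr\Sigma_\star+2\zeta^2\Delta/r.
\end{equation}

\subsection{Proof of Proposition~\ref{prop}}
Let $(M,\lambda)$ be feasible in \eqref{eq:b}, and let $M_1$ be the upper-left $d\times d$ block of $M$. Then $M_1\succeq E^\T E$, $M_1\succeq\lambda_{\min}(M)I$, and $A_K^\T M_1A_K\preceq(1-\lambda)M_1$. The last inequality and the equation for $\Sigma$ give $\lambda\Tr(M_1\Sigma)\le\Tr(M_1\Sigma_0)$. Hence, the squared objective in \eqref{eq:b} is at least:
\[
\frac{2\Tr(M_1\Sigma)^2}{\lambda_{\min}(M)}\ge2\Tr(E\Sigma E^\T)\Tr\Sigma.
\]
The right-hand side does not depend on $j$, and $(N-1)/N\ge1/2$. Therefore:
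\[
b_i(K)^2\ge\tfrac12\Tr(E\Sigma E^\T)\Tr\Sigma.
\]
This is at least $\frac12\norm G_F^2\ge\frac12\gamma\Delta$, by \eqref{eq:PL}. For the cubic term, use $\Tr(E\Sigma E^\T)\ge\mu\Delta^2/(sD)^2$, from \eqref{eq:PL}, and $\Tr\Sigma\ge\Delta/(\norm HD^2)$, from \eqref{eq:gap}. \qed

\subsection{Proof of Lemma~\ref{lem:reverse}}
We use the Cayley--Hamilton theorem as in the classical finite solution formulas for linear matrix equations \cite{jameson}. Write $\det(zI-A)=\sum_{j=0}^dq_jz^{d-j}$. Then $q_0=1$, and $\sum_j|q_j|\le2^d$ by stability. Set $q(A)=\sum_{j=0}^dq_jA^j$. Iterating the Lyapunov equation $d-j$ times gives:
\[
A^j\Sigma=\sum_{k=0}^{d-j-1}A^{j+k}\Sigma_0(A^\T)^k+A^d\,\Sigma\,(A^\T)^{d-j}.
\]
Multiply by $q_j$ and sum over $j$. The last terms add up to zero by Cayley--Hamilton, so:
\[
\norm{q(A)\Sigma}\le2^dd\,a^{2d-2}\norm{\Sigma_0}.
\]
Now let $U=\Sigma A^\T\Sigma^{-1}$. Since $AU=I-\Sigma_0\Sigma^{-1}$, we have $\norm{AU}\le2\kappa$. Moreover:
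\[
U=\big(q(A)\Sigma\big)A^\T\Sigma^{-1}-\Big(\sum_{j=1}^dq_jA^{j-1}\Big)AU.
\]
Thus $\norm U\le2^dd\,a^{2d-1}\kappa+2^{d+1}a^{d-1}\kappa$. The claim follows by transposition. \qed

\subsection{Proof of Theorem~\ref{thm:growth}}
We use the notation of Appendix~\ref{app:pre}, with $D=D_i$. The first two terms of \eqref{eq:Psi} bound $\Delta$ by \eqref{eq:PL}. For the third, let $\kappa=\norm{\Sigma_0}/\mu$ and define:
\begin{gather}
a=1+\norm{A_\star}+\norm BD,\qquad \theta=(d+2)2^da^{2d-1}\kappa,\qquad
\Gamma=\sum_{t=0}^\infty\norm{A_\star^t}\big(1+t(1+\theta)\big)^{d-1},\nonumber\\
\eta=\frac{2\Tr\Sigma_\star}{\mu}+\frac{2\zeta^2\norm HD^2}{r},\qquad
C_i^{1+1/d}=\tfrac12\,\Gamma D\,(\kappa+a^2+\theta^2+\eta)\,(\mu\norm HD^2)^{1/d}.\label{eq:C}
\end{gather}
The series converges because $A_\star$ is stable. Set $Y=X\Sigma$ and $\tilde A=\Sigma^{-1}A_K\Sigma$. We have $\norm{A_K}\le a$, and Lemma~\ref{lem:reverse} gives $\norm{\tilde A}\le\theta$.

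\medskip\noindent\emph{Step 1: The gradient controls $Y$.}
Since $A_K=A_\star-BF$, \eqref{eq:X} gives $X-A_\star^\T XA_K=\frac12F^\T E$. Multiplying by $\Sigma$ on the right, we get $Y-A_\star^\T Y\tilde A=\frac12F^\T G$. Both $A_\star$ and $\tilde A$ are stable, so:
\[
Y=\frac12\sum_{t=0}^\infty(A_\star^\T)^tF^\T G\,\tilde A^t.
\]
The Schur form of $\tilde A$ is the sum of a diagonal matrix of norm at most $1$ and a strictly triangular matrix of norm at most $1+\theta$. In the expansion of its $t$-th power, every product with $d$ or more strictly triangular factors is zero. Hence:
\[
\norm{\tilde A^t}\le\sum_{k=0}^{d-1}\binom tk(1+\theta)^k\le\big(1+t(1+\theta)\big)^{d-1}.
\]
We also have $\norm{F^\T G}_*\le D\norm G_F$ and $\Delta=\Tr(X\Sigma_0)\le\Tr(X\Sigma)$. Therefore:
\begin{equation}\label{eq:Y}
\Delta\le\norm Y_*\le\tfrac12\Gamma D\norm G_F.
\end{equation}

\noindent\emph{Step 2: Splitting the spectrum of $\Sigma$.}
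Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$, and put $\sigma_{d+1}=\mu\le\sigma_d$. Choose $k\in\{1,\dots,d\}$ to maximize $\tau=\sigma_k/\sigma_{k+1}$. Then $\tau^d\ge\sigma_1/\mu$. By \eqref{eq:gap}, $\Delta\le\norm HD^2\sigma_1$, so:
\begin{equation}\label{eq:tau}
\Delta^{1/d}\le(\mu\norm HD^2)^{1/d}\,\tau.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $k$ leading eigenvectors of $\Sigma$, and let $\Pi'=I-\Pi$. Both commute with $\Sigma$, and:
\begin{equation}\label{eq:proj}
\norm{\Pi\Sigma^{-1}}=\frac1{\sigma_k}\le\frac{1}{\tau\mu},\qquad \norm{\Pi'\Sigma}\le\sigma_{k+1}=\frac{\sigma_k}{\tau}.
\end{equation}

\noindent\emph{Step 3: A commutator identity.}
Let $W=XA_K\Sigma=Y\tilde A$. The Lyapunov equations for $\Sigma$ and $X$ give $WA_K^\T=X(\Sigma-\Sigma_0)$ and $A_K^\T W=(X-F^\T HF)\Sigma$. Subtracting:
\[
F^\T HF\Sigma=X\Sigma_0+WA_K^\T-A_K^\T W.
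\]
Multiply by $\Pi$, take traces, and insert $I=\Pi+\Pi'$ between $W$ and $A_K^\T$. The terms $\Tr(\Pi W\Pi A_K^\T)$ and $\Tr(\Pi A_K^\T\Pi W)$ cancel. By \eqref{eq:gap}, we obtain:
\begin{equation}\label{eq:four}
\Delta=\Tr(\Pi X\Sigma_0)+\Tr(\Pi W\Pi'A_K^\T)-\Tr(\Pi A_K^\T\Pi'W)+\Tr(\Pi'F^\T HF\Sigma).
\end{equation}
We bound the absolute values of the four terms using \eqref{eq:proj}.
\begin{itemize}
\item Since $\Pi X=(\Pi\Sigma^{-1})Y^\T$, the first is at most $\kappa\norm Y_*/\tau$.
\item Since $\Pi W\Pi'=(\Pi\Sigma^{-1})Y^\T A_K(\Sigma\Pi')$, the second is at most $a^2\norm Y_*/\tau$.
\item The matrix $\Pi'A_K\Pi=(\Pi'\Sigma)\tilde A(\Sigma^{-1}\Pi)$ has norm at most $\theta/\tau$, and $\norm W_*\le\theta\norm Y_*$. So the third is at most $\theta^2\norm Y_*/\tau$.
\item The fourth is at most $\Tr(F^\T HF)\Tr(\Sigma)/\tau$. We have $\Tr(F^\T HF)\le\min\{\Delta/\mu,\norm HD^2\}$. With \eqref{eq:cov} and \eqref{eq:Y}, the term is at most $\eta\Delta/\tau\le\eta\norm Y_*/\tau$.
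\end{itemize}
Thus, \eqref{eq:four} gives $\tau\Delta\le(\kappa+a^2+\theta^2+\eta)\norm Y_*$. Combining this with \eqref{eq:Y} and \eqref{eq:tau}, we conclude that $\Delta^{1+1/d}\le C_i^{1+1/d}\norm G_F$, which is the third bound.

\medskip\noindent\emph{Step 4: The lower bound.}
By \eqref{eq:X}, $\norm G_F\le2(\norm H\norm F_F+a\norm B\Tr X)\Tr\Sigma$. By \eqref{eq:gap}, $\norm F_F^2\le\Delta/(\mu r)$ and $\Tr X\le\Delta/\mu$. With \eqref{eq:cov}, $\norm G_F$ is at most a constant times $(\Delta^{1/2}+\Delta)(1+\Delta)\le4\max\{\Delta^{1/2},\Delta^2\}$. Solving for $\Delta$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:set}}
On a sublevel set of $J^{(i)}$, both $K$ and $\Sigma_K$ are bounded, by \eqref{eq:gap} and \eqref{eq:cov}. Any sequence in this set thus has a subsequence along which $(K,\Sigma_K)$ converges. The limit satisfies $\Sigma=\Sigma_0+A_K\Sigma A_K^\T$ with $\Sigma\succ0$, so it is stabilizing. By continuity, it belongs to the sublevel set, which is therefore compact. The set $\calK$ is a closed subset of the compact set $\cap_i\{J^{(i)}\le NJ_\avg(K_0)\}$.

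For $K\in\calK$, \eqref{eq:gap} gives $\sum_j\mu_jr_j\norm{K-K_\star^{(j)}}_F^2\le\sum_j\Delta_j(K_0)$. This applies to $K_0$ as well. Summing the inequalities $\norm{K-K_0}_F^2\le2\norm{K-K_\star^{(j)}}_F^2+2\norm{K_0-K_\star^{(j)}}_F^2$ with weights $\mu_jr_j$ proves \eqref{eq:radius}. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}
At a stationary point, $h_i(K)=\norm{\nabla J^{(i)}(K)}_F$. Apply Theorem~\ref{thm:growth} and $h_i\le b_i$. \qed

\subsection{Proof of Theorem~\ref{thm:pg}}
\emph{Part i).} We recall the descent argument. Let $K\in\calK$ and $Z=\nabla J_\avg(K)\ne0$. Let $t_*$ be the largest $t$ such that the segment from $K$ to $K-tZ$ lies in $\calK$. It is positive because $-Z$ is a descent direction, and finite by compactness. For $t\le t_*$, Taylor's theorem gives:
\begin{equation}\label{eq:descent}
J_\avg(K-tZ)\le J_\avg(K)-t(1-tL/2)\norm Z_F^2.
\end{equation}
If $t_*L<2$, then $K-t_*Z$ is interior to $\calK$, contradicting maximality. Hence $t_*L\ge2$ and $t_*>\alpha$. By induction, each segment from $K_n$ to $K_{n+1}$ lies in $\calK$, and:
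\begin{align*}
J_\avg(K_{n+1})&\le J_\avg(K_n)-(1/\alpha-L/2)\norm{K_{n+1}-K_n}_F^2,\\
\norm{\nabla J_\avg(K_{n+1})}_F&\le(1/\alpha+L)\norm{K_{n+1}-K_n}_F.
\end{align*}
We now invoke \cite[Theorem 2.9]{abs}. For a proper, lower semicontinuous, semialgebraic function, it states that a sequence converges to a critical point if it satisfies two such inequalities with positive constants, and has a convergent subsequence along which the values converge to the value at the limit. The function $J_\avg$, extended by $+\infty$ outside $\calK_\stab$, is semialgebraic. It is lower semicontinuous because its sublevel sets are compact. The subsequence exists because $\calK$ is compact. So $K_n$ converges to a stationary point $K_\infty\in\calK$. The remaining claims follow from Theorem~\ref{thm:opt}, the continuity of $\Delta_i$ and $h_i$, and $h_i\le b_i$.

\medskip\noindent\emph{Part ii).} Let $y_k=\Delta_i(K_k)$, and define:
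\[
\varphi(y)=\Psi_i^{-1}(y)^2=\max\Big\{\gamma_iy,\ \Big(\frac{\mu_iy}{s_iD_i}\Big)^2,\ \Big(\frac{y}{C_i}\Big)^{2+2/d}\Big\}.
\]
The ratio $\varphi(y)/y$ is nondecreasing and at least $\gamma_i$, while $\varphi(y)/y^4$ is nonincreasing. On $\calK$, we have:
\begin{equation}\label{eq:sand}
\varphi(\Delta_i(K))\le\norm{\nabla J^{(i)}(K)}_F^2\le2L_i\Delta_i(K).
\end{equation}
The first inequality is Theorem~\ref{thm:growth}. The second follows from the argument for \eqref{eq:descent}, applied to $J^{(i)}$ on its sublevel set with $t=1/L_i$. If $\Delta_i$ vanishes on $\calK$, there is nothing to prove. Otherwise, \eqref{eq:sand} gives $\gamma_i\le2L_i$, so $1-\alpha\gamma_i/2\in(0,1)$.

Fix $n_0\le k<n$, and write $G=\nabla J^{(i)}(K_k)$ and $Z=\nabla J_\avg(K_k)$. Since $\alpha L_i\le1$:
\begin{align}
y_{k+1}&\le y_k-\alpha\inner GZ+\frac\alpha2\norm Z_F^2
=y_k-\frac\alpha2\norm G_F^2+\frac\alpha2h_i(K_k)^2\nonumber\\
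&\le y_k-\frac\alpha2\big(\varphi(y_k)-\varphi(\bar\Delta)\big).\label{eq:step}
\end{align}
If $y_k\ge\bar\Delta$, then $\varphi(y_k)-\varphi(\bar\Delta)\ge\gamma_i(y_k-\bar\Delta)$, so $y_{k+1}-\bar\Delta\le(1-\alpha\gamma_i/2)(y_k-\bar\Delta)$.

If $y_k<\bar\Delta$, we claim that $y_{k+1}\le\bar\Delta$. Otherwise, \eqref{eq:sand} gives $\varphi(\bar\Delta)/\bar\Delta\le\varphi(y_{k+1})/y_{k+1}\le2L_i$. Consequently:
\[
\varphi(\bar\Delta)-\varphi(y_k)\le\varphi(\bar\Delta)\big(1-(y_k/\bar\Delta)^4\big)\le8L_i(\bar\Delta-y_k).
\]
Then \eqref{eq:step} yields $y_{k+1}\le y_k+4\alpha L_i(\bar\Delta-y_k)\le\bar\Delta$, a contradiction.

In both cases, $(y_{k+1}-\bar\Delta)_+\le(1-\alpha\gamma_i/2)(y_k-\bar\Delta)_+$. Iterating proves \eqref{eq:finite}. \qed

\subsection{Proof of Theorem~\ref{thm:apriori}}
In both settings, \eqref{eq:radius} places $\calK$ in a ball that depends only on $K_0$ and the fixed set of tasks. Since $\Delta_i\le J^{(i)}$, it suffices to bound $S=\frac1N\sum_iJ^{(i)}(K)^{1+1/d}$. Jensen's inequality gives $J_\avg(K)\le S^{d/(d+1)}$. Below, $c$ and $c'$ denote positive constants that may change from line to line.

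\medskip\noindent\emph{Setting a).} Fix a task, and let $Q_K=Q+K^\T RK$, $\ell_\pm(K)=\det(I\pm A_K)$, and $\ell_0(K)=1-\det A_K$. We write $J=\psi_++\psi_-$ as follows:
\begin{align*}
d=1:&\qquad \psi_\pm=\nu_\pm/\ell_\pm, &\nu_\pm&=\tfrac12Q_K\Sigma_0,\\
d=2:&\qquad \psi_\pm=\nu_\pm/(\ell_0\ell_\pm), &\nu_\pm&=\tfrac12\Tr(Q_KU_\pm\Sigma_0U_\pm^\T),\quad U_\pm=\adj(I\pm A_K).
\end{align*}
The second line uses $2\ell_0\Sigma_K=U_+\Sigma_0U_+^\T/\ell_++U_-\Sigma_0U_-^\T/\ell_-$. For diagonalizable $A_K$, this is checked entrywise in an eigenbasis, where $(\Sigma_K)_{kl}=(\Sigma_0)_{kl}/(1-\lambda_k\lambda_l)$. It extends to all stable $A_K$ by continuity.

Each denominator is a product of $d$ factors that are positive at stabilizing controllers. These factors are affine in $K$, because $BK$ has rank at most one and a fixed column space. By compactness, their values at $K_0$ are bounded away from zero, and $\nu_\pm$ and their gradients are uniformly bounded on the ball.

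The numerators are also bounded away from zero. This is clear for $d=1$. For $d=2$, take a unit vector $v\in\ker(K-K_0)$. Then $\norm{U_\pm}_F=\norm{I\pm A_K}_F\ge\norm{(I\pm A_{K_0})v}\ge c$.

For an affine $\ell$, we have $\inner{\nabla\ell}{K-K_0}=\ell(K)-\ell(K_0)$. Summing over the $d$ factors of the denominator and applying the AM--GM inequality:
\[
\inner{\nabla\log\psi_\pm}{K-K_0}=\frac{\inner{\nabla\nu_\pm}{K-K_0}}{\nu_\pm}+\sum_\ell\Big(\frac{\ell(K_0)}{\ell(K)}-1\Big)\ge c\,\psi_\pm^{1/d}-c'.
\]
Hence $\inner{\nabla J}{K-K_0}\ge cJ^{1+1/d}-c'J$, uniformly over the tasks. Averaging at a stationary point gives $cS\le c'S^{d/(d+1)}$, which bounds $S$.

\medskip\noindent\emph{Setting b).} We show that large gradients of different tasks generically cannot cancel. This is in the spirit of generic constraint qualification results such as \cite{bhp}. We use the following standard facts \cite{bcr,vdd}.
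\begin{enumerate}[label=(F\arabic*)]
\item Projections and Boolean combinations of semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic set with empty interior is null. A semialgebraic map on an open set is $C^1$ outside a closed null set.
\item A positive semialgebraic function of $t\ge1$ is asymptotic to $ct^e$ as $t\to\infty$, with $c>0$ and $e\in\mathbb{Q}$.
\item For a semialgebraic family of functions on intervals, there is an integer $k_0$ such that, after removing at most $k_0$ points, each member is $C^1$ and monotone on each remaining interval.
\end{enumerate}

Write $\mathbf A=(A^{(1)},\dots,A^{(m)})$, and regard $J^{(j)}$ as a rational function of $(K,A^{(j)})$. Fix an integer $\varrho$. Call $(w,K)$ admissible for $\mathbf A$ if $w\in\mathbb{R}^m$ is a probability vector with positive entries, $\norm K_F\le\varrho$, $K$ stabilizes all $m$ systems, and $\sum_jw_j\nabla_KJ^{(j)}=0$. Put $S=\sum_jw_j(J^{(j)})^{1+1/d}$. This agrees with the earlier definition when $w_j$ is the fraction of copies of task $j$.

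By (F1), the set of $\mathbf A$ for which $S$ is unbounded over admissible pairs is semialgebraic. We prove that it is null. The union of these sets over $\varrho$ is then the exceptional set of the theorem.

Suppose it is not null. By (F2), it contains an open cube $\Omega$. By (F1), we can choose admissible pairs $(w,K)(\mathbf A,t)$ with $S\ge t$, semialgebraically in $(\mathbf A,t)\in\Omega\times[1,\infty)$. Define:
\[
f_j(\mathbf A,t)=J^{(j)}\big(K(\mathbf A,t),A^{(j)}\big)>0.
\]
By (F3) and countable additivity, there are rationals $e_1,\dots,e_m$ and an integer $\beta\ge1$ such that the semialgebraic set:
\[
\Omega_1=\{\mathbf A\in\Omega:\ 1/\beta\le t^{-e_j}f_j(\mathbf A,t)\le\beta\ \text{ for all $j$ and all } t\ge\beta\}
\]
has positive measure. Apply (F4) to the restrictions of the functions $f_j(\cdot,t)$ to lines parallel to the coordinate axes. For $t\ge\beta$, the absolute derivative of $t^{-e_j}f_j$ along such a line has integral at most $(k_0+1)\beta$ over the points of $\Omega_1$. By Fubini's theorem:
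\[
\sup_{t\ge\beta}\int_{\Omega_1}\sum_{j=1}^m\frac{\norm{\nabla_{\mathbf A}f_j(\mathbf A,t)}_F}{f_j(\mathbf A,t)}\,\mathrm d\mathbf A<\infty.
\]
By Fatou's lemma, the integrand has a finite limit inferior along integer $t$, for almost every $\mathbf A\in\Omega_1$. By (F2), we can fix such an $\mathbf A$ at which $K(\cdot,t)$ is differentiable for every integer $t\ge1$. Along some sequence $t\to\infty$, we then have $\norm{\nabla_{\mathbf A}f_j}_F\le cf_j$ for all $j$.

Apply the chain rule to each $f_j$, and sum with weights $w_j$. The terms involving the derivative of $K$ cancel by stationarity. Writing $\partial_AJ^{(i)}$ for the gradient in $A^{(i)}$ at fixed $K$, we get:
\[
w_i\,\partial_AJ^{(i)}=\sum_jw_j\nabla_{A^{(i)}}f_j,\qquad\text{so}\qquad w_i\norm{\partial_AJ^{(i)}}_F\le c\sum_jw_jJ^{(j)}\le cS^{d/(d+1)}.
\]
For each task, $J=\Tr(Q_K\Sigma_K)$, and $\Sigma_K$ depends on $(K,A)$ only through $A-BK$. Therefore $\nabla_KJ=2RK\Sigma_K-B^\T\partial_AJ$. Moreover, $\Tr\Sigma_K\le J/\lambda_{\min}(Q)$. It follows that $w_i\norm{\nabla_KJ^{(i)}}_F\le cS^{d/(d+1)}$.

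The $m$ tasks at $\mathbf A$ are stabilizable with $Q\succ0$, so they have optimal controllers. Theorem~\ref{thm:growth} gives $(J^{(i)})^{1+1/d}\le c(1+\norm{\nabla_KJ^{(i)}}_F)$ for stabilizing $K$ with $\norm K_F\le\varrho$. Summing with weights $w_i$ yields $S\le c(1+S^{d/(d+1)})$, with $c$ independent of $t$. This contradicts $S\ge t\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}
It suffices to treat $d_u=1$. For larger $d_u$, append zero columns to the input matrices and zero rows to $K_0$. The gradient of $J^{(i)}$ in the additional rows $K'$ of the controller is $2K'\Sigma_K^{(i)}$. These rows therefore vanish at stationary points, and all quantities in the theorem reduce to the single-input ones.

\medskip\noindent\emph{Step 1: A vector field on polynomials.}
For a row vector $p\in\mathbb{R}^{1\times d}$, let $\chi_p(z)=z^d+p_1z^{d-1}+\dots+p_d$, with roots $\lambda_1,\dots,\lambda_d$. Call $p$ stable if all $|\lambda_k|<1$. The stable vectors form a bounded set. Let $\bar p$ correspond to $(z-1)^d$, and for stable $p$ set:
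\[
\delta=p_1-\bar p_1=\sum_k(1-\re\lambda_k)\in(0,2d).
\]
We have $|1-\lambda_k|^2\le2(1-\re\lambda_k)\le2\delta$. The first elementary symmetric function of the numbers $1-\lambda_k$ equals $\delta$, and the $j$-th is $O(\delta^{j/2})$. Expanding $\chi_p$ in powers of $z-1$ thus gives $\norm{p-\bar p}=O(\delta)$.

Let $V(p)\in\mathbb{R}^{1\times d}$ list the coefficients of $z^{d-1},\dots,1$ in the polynomial:
\begin{equation}\label{eq:V}
(z^2-1)\chi_p'(z)-(d\cdot z-p_1)\chi_p(z).
\end{equation}
The coefficients of $z^{d+1}$ and $z^d$ in \eqref{eq:V} vanish, so \eqref{eq:V} is the derivative $\partial_V\chi_p$ of $\chi_p$ in the direction $V(p)$. The map $V$ is polynomial and $V(\bar p)=0$. Hence, there is $c_1$, depending only on $d$, such that for all stable $p$:
\begin{equation}\label{eq:Vbound}
\norm{V(p)}\le c_1\delta,\qquad \inner{p-\bar p}{V(p)}\le c_1\delta.
\end{equation}
The first entry of $V$ is $V_1=p_1^2-2p_2-d=\sum_k(\lambda_k^2-1)$, with $p_2=0$ if $d=1$. If $\delta\le1$, then $\re\lambda_k\in[0,1)$, so $\re(\lambda_k^2)\le\re\lambda_k$ for all $k$. In that case $V_1\le-\delta$.

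\medskip\noindent\emph{Step 2: The tasks.}
Let $\mathsf e$ be the first standard basis vector, $\mathsf S$ the matrix with ones on its subdiagonal and zeros elsewhere, and $\Lambda=c_1+1$. Define:
\[
A^{(1)}=\mathsf S-\mathsf e(\bar p-\Lambda\mathsf e^\T),\quad B^{(1)}=\mathsf e,\qquad A^{(2)}=0,\quad B^{(2)}=0.
\]
Under the substitution $K=p-\bar p+\Lambda\mathsf e^\T$, the matrix $A_K^{(1)}=\mathsf S-\mathsf ep$ is the companion matrix of $\chi_p$. So $K\in\calK_\stab$ exactly when $p$ is stable. Moreover:
\[
J^{(2)}(K)=d+\norm K^2,\qquad \norm K^2=\Lambda^2+2\Lambda\delta+\norm{p-\bar p}^2.
\]
Choose $K_0$ with $\chi_p=(z-1+\varepsilon)^d$, where $\varepsilon\in(0,1)$ is so small that $\norm{K_0}^2\le\Lambda^2+\Lambda/2$. Every $K\in\calK$ satisfies $J^{(2)}(K)\le J^{(2)}(K_0)+J^{(1)}(K_0)/(N-1)$. For large $N$, this gives $\Lambda^2\le\norm K^2\le\Lambda^2+\Lambda$ and $\delta\le1/2$. By Step 1, on $\calK$:
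\begin{equation}\label{eq:pull}
\partial_VJ^{(2)}=2\Lambda V_1+2\inner{p-\bar p}{V}\le-2\delta.
\end{equation}

\noindent\emph{Step 3: Two estimates for the first task.}
By Parseval's identity:
\[
J^{(1)}(K)=\frac1{2\pi}\int_0^{2\pi}\nu\,\phi\,\mathrm d\omega,\qquad \phi=|\chi_p(e^{\mathrm i\omega})|^{-2},\quad \nu=\norm U_F^2+\norm{KU}_F^2,\quad U=\adj(e^{\mathrm i\omega}I-A_K^{(1)}).
\]
The function $\nu$ is polynomial in $p$, $\cos\omega$, and $\sin\omega$. We have $\nu\ge1$, because $U\mathsf e=(z^{d-1},\dots,z,1)^\T$ with $z=e^{\mathrm i\omega}$. On the unit circle, $(z^2-1)\chi_p'=2\sin\omega\,\partial_\omega\chi_p$. So \eqref{eq:V} gives:
\[
\partial_V\phi=2\sin\omega\,\partial_\omega\phi+2(d\cos\omega-p_1)\phi.
\]
Integrating by parts:
\begin{equation}\label{eq:push}
\partial_VJ^{(1)}=\frac1{2\pi}\int_0^{2\pi}\big[\partial_V\nu-2\partial_\omega(\nu\sin\omega)+2(d\cos\omega-p_1)\nu\big]\phi\,\mathrm d\omega\le c_2J^{(1)},
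\end{equation}
where $c_2>0$ bounds the bracket over all stable $p$ and all $\omega$.

Next, we use the Szeg\H{o} recursion and the Bernstein--Szeg\H{o} formula \cite[Sections 1.5 and 1.7]{simon}. For every stable $p$, there are $\xi_1,\dots,\xi_d\in(-1,1)$ such that the recursion $\Phi_0=1$, $\Phi_j(z)=z\Phi_{j-1}(z)+\xi_jz^{j-1}\Phi_{j-1}(1/z)$ ends with $\Phi_d=\chi_p$, and:
\[
\frac1{2\pi}\int_0^{2\pi}\phi\,\mathrm d\omega=\prod_{j=1}^d(1-\xi_j^2)^{-1}.
\]
With $\xi_0=1$, we have $\Phi_j(0)=\xi_j$. Comparing subleading coefficients gives $p_1=\sum_{j=1}^d\xi_j\xi_{j-1}$. Thus:
\[
\delta=\sum_{j=1}^d(1+\xi_j\xi_{j-1})\ge\sum_{j=1}^d(1-|\xi_j|)\ge\frac12\sum_{j=1}^d(1-\xi_j^2).
\]
By the AM--GM inequality and $\nu\ge1$:
\begin{equation}\label{eq:wall}
J^{(1)}(K)\ge\big(d/(2\delta)\big)^d.
\end{equation}

\noindent\emph{Step 4: Stationary points.}
Let $K\in\calK$ be stationary. Then $\partial_VJ^{(1)}=-(N-1)\partial_VJ^{(2)}$, so \eqref{eq:pull} and \eqref{eq:push} give $2(N-1)\delta\le c_2J^{(1)}(K)$. Substituting in \eqref{eq:wall}:
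\[
J^{(1)}(K)\ge\big(d(N-1)/c_2\big)^{d/(d+1)}.
\]
The optimal cost of the first task does not depend on $N$, so this proves the lower bound on $\Delta_1(K)$.

Stationarity also gives $\nabla J^{(1)}=-2(N-1)K$, since $\nabla J^{(2)}=2K$. Hence $h_1=g_1=2(N-1)\norm K\asymp N$ and $h_2=g_2=2\norm K$. The upper bound on $\Delta_1(K)$ follows from Theorem~\ref{thm:opt}. Finally, $\gamma_2=4$ and $\Delta_2(K)=\norm K^2=h_2^2/\gamma_2>0$.

\medskip\noindent\emph{Step 5: Perturbations.}
Perturb $(A^{(1)},A^{(2)})$ slightly, keeping $K_0$. The map from $K$ to the coefficient vector $p$ of the characteristic polynomial of $A_K^{(1)}$ remains an affine bijection, close to the original one. We use $p$ as the coordinate, which preserves stationarity. The functions $V$, $\delta$, and $\phi$ of $p$ are unchanged. The coefficients of the polynomial $\nu$ and of the quadratic $J^{(2)}$ change only slightly.

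The set of stable $p$ is bounded. So, for a small enough perturbation, $\nu\ge1/2$, and $\delta\le1$ on $\calK$ for large $N$. By the first inequality in \eqref{eq:Vbound}, $\partial_VJ^{(2)}$ changes by at most $\delta$, so \eqref{eq:pull} holds with $-\delta$ in place of $-2\delta$. Inequalities \eqref{eq:push} and \eqref{eq:wall} hold up to constant factors. The lower bound of Step 4 follows as before. \qed

\end{document}
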